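# The Price of Adaptation in Model Selection under Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study classification from a source sample and a target sample when the hypothesis class must be selected from a hierarchy. How well the source transfers depends on the class, and a learner without this information can be arbitrarily slower than an oracle that has it. We determine the optimal adaptive rate. For every hierarchy, the price of adaptation with $n_Q$ target examples is of order $\sqrt{\kappa/n_Q}$ in the worst case over source sample sizes. Here $\kappa$ is a new combinatorial parameter, the *path dimension*. It is positive whenever the hierarchy has two distinct levels, so no nontrivial structural condition makes adaptation free. It can equal one while the VC dimensions are unbounded, and it is logarithmic in the number of features for linear classifiers. A scale-sensitive version bounds the price from both sides at each source sample size, and the characterization extends to families that are not nested.

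## 1 Introduction

A learner with few examples from a *target* distribution $Q$ often has many from a related *source* distribution $P$. Most guarantees for this situation assume that the hypothesis class is given. In practice it is chosen from a hierarchy $\mathcal H_1\subseteq\mathcal H_2\subseteq\cdots$, for instance by deciding how many features to use. This choice affects transfer: a large model may exploit features that are predictive only in the source, while a small one may miss features that matter in both domains.

Hanneke, Kpotufe and Mahdaviyeh [1] formalized this problem. Let $\phi_i$ be the target excess risk guaranteed by training in $\mathcal H_i$ on the source, and let $d_i$ be the VC dimension of $\mathcal H_i$. Let $i_P$ and $i_Q$ be the first levels containing optimal classifiers for $P$ and $Q$. They attain the rate $\min\{\phi_{i_P},\sqrt{d_{i_Q}/n_Q}\}$, up to logarithms, with no distributional knowledge. An oracle can replace $\phi_{i_P}$ by $\min_i\phi_i$, and they construct hierarchies on which no learner can do so. Two questions remain. What is the best adaptive rate, and which properties of the hierarchy determine it?

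We answer both. The optimal adaptive rate is

$$
\min\Big\{\phi_{i_P},\ \sqrt{d_{i_Q}/n_Q},\ \min_j\big(\phi_j+\sqrt{\kappa_j/n_Q}\big)\Big\},
$$

in the minimax sense of Corollary 1. The path dimension $\kappa_j$ is the largest number of points that can be shattered by the risk minimizers of the first $j$ levels under a *single* source distribution. The lower bound holds for every hierarchy, and it applies to improper learners that know $P$ and the target marginal.

The main difficulty in the upper bound is that a level may have many empirical minimizers. Arbitrary choices among them can form a class much more complex than $\kappa_j$. We show that ties can be broken jointly across levels so that the chosen classifiers are controlled by the path dimension at a scale polynomial in $1/n_P$, where $n_P$ is the source sample size.

We then evaluate the rate on examples. For linear classifiers on the first $j$ features, the price is of order $\sqrt{\log\min\{j,n_P\}/n_Q}$, and we also find it under every Bernstein noise exponent. For classifiers that flag at most $j$ points, the price is of order $1/\sqrt{n_Q}$, and ordinary validation is provably suboptimal.

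## 2 Related Work

For a fixed class, early transfer bounds use discrepancies between distributions [2, 3]. Hanneke and Kpotufe introduced the transfer exponent [4] and later the moduli of transfer [5]. Our $\phi_i$ is their weak modulus for $\mathcal H_i$. To avoid negative transfer, we keep a classifier favored by the source only if its empirical target risk is close to the minimum. This constraint appears in [4] and, for Neyman–Pearson classification, in [6].

Limits of adaptation have also been studied when the learner must choose among several sources [7, 8, 9], and target validation over mixtures of sources is analyzed in [10]. There the cost is governed by the sources. Here there is one source, and the cost depends on how the models fit together. Hold-out validation is classical [11] and gives a price of $\sqrt{\log j/n_Q}$ for $j$ candidates. The upper bound in Theorem 3 is a variant of that analysis.

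Our tie-breaking argument adds randomly labeled examples to a sample, as in random playout for online learning [12, 13]. It telescopes a potential in the manner of correlation rounding [14]. It then uses the minimax theorem to pass from distributions to individual points, as in [15].

The closest work is [1], from which we take the problem and Step 1 of our procedure. Its impossibility results concern particular hierarchies and small target samples. Our lower bound covers every hierarchy and every target sample size. Our upper bound improves on the rate of [1] whenever some $\phi_j+\sqrt{\kappa_j/n_Q}$ is of smaller order.

## 3 Setup

### 3.1 Model Selection under Transfer

Classifiers are maps $h:\mathcal X\to\{\pm1\}$. For a distribution $P$ on $\mathcal X\times\{\pm1\}$, write $R_P(h)=P(h(X)\ne Y)$ and $R_P(\mathcal G)=\inf_{h\in\mathcal G}R_P(h)$.

**Assumption 1.** The domain $\mathcal X$ is countable. The classes $\mathcal H_1\subseteq\mathcal H_2\subseteq\cdots$ are closed under pointwise limits and have VC dimensions $1\le d_i<\infty$.

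Let $\mathcal H=\bigcup_i\mathcal H_i$. The learner receives independent samples of sizes $n_P\ge d_1$ from $P$ and $n_Q\ge1$ from $Q$, with empirical risks $\hat R_P$ and $\hat R_Q$. Its goal is a small **target excess risk**

$$
\mathcal E_Q(h)=R_Q(h)-R_Q(\mathcal H).
$$

We write $i_P$ for the least $i$ with $R_P(\mathcal H_i)=R_P(\mathcal H)$, and define $i_Q$ likewise. A term involving an index that does not exist is omitted.

We use two standard facts, in which $\xi_1,\xi_2,\dots$ are independent uniform signs. First, there is a universal $c_0\ge1$ such that, if $\mathcal G$ shatters no $v+1$ of the points $x_1,\dots,x_n$ and $v\ge1$, then [16, Chapters 3–4]

$$
\mathbb E_\xi\sup_{g\in\mathcal G}\Big|\sum_{l\le n}\xi_lg(x_l)\Big|\le c_0\sqrt{vn}.\tag{1}
$$

Second, for any class $\mathcal G$ and an i.i.d. sample of size $n$, with probability at least $1-\delta$ [17, Theorem 3.5],

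$$
\sup_{g\in\mathcal G}|R(g)-\hat R(g)|\le\frac1n\,\mathbb E_\xi\sup_{g\in\mathcal G}\Big|\sum_{l\le n}\xi_lg(X_l)\Big|+3\sqrt{\frac{\ln(4/\delta)}{2n}}.\tag{2}
$$

Fix $\delta\in(0,1/3)$ and set

$$
\psi(v,n)=(2c_0+6)\sqrt{\frac{v+\ln(1/\delta)}{n}},\qquad \epsilon_i=5\psi(d_i,n_P).
$$

For $\gamma>0$, let $\mathcal H_i(P,\gamma)=\{h\in\mathcal H_i:R_P(h)<R_P(\mathcal H_i)+\gamma\}$.

**Definition 1 (Transfer rate).** The transfer rate of level $i$ is

$$
\phi_i=\sup\{\mathcal E_Q(h):h\in\mathcal H_i(P,\epsilon_i)\}.
$$

Level $i$ has transfer exponent $\rho_i$, constant $C_i$ and bias $b_i$ if

$$
\mathcal E_Q(h)\le b_i+C_i\big(R_P(h)-R_P(\mathcal H_i)\big)^{1/\rho_i}\quad\text{for all }h\in\mathcal H_i.\tag{3}
$$

In that case $\phi_i\le b_i+C_i\epsilon_i^{1/\rho_i}$, which is the form of rate used in [1].

### 3.2 The Path Dimension

**Definition 2 (Path dimension).** Given $P$ and $\gamma>0$, level $i$ *forces* a pattern $\sigma\in\{\pm1\}^s$ on $x_1,\dots,x_s$ if every $h\in\mathcal H_i(P,\gamma)$ satisfies $h(x_l)=\sigma_l$ for all $l$.

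Let $\kappa_j(\gamma)$ be the largest $s$ for which there are $s$ points and one finitely supported $P$ such that each of the $2^s$ patterns is forced by some level $i\le j$. The path dimension is $\kappa_j=\max_{\gamma>0}\kappa_j(\gamma)$.

The quantity $\kappa_j(\gamma)$ depends only on the hierarchy. It is non-decreasing in $j$ and non-increasing in $\gamma$.

**Proposition 1.** *For all $j$ and $\gamma$,*

$$
\kappa_j(\gamma)\le\min\{d_j,\ \log_2j,\ \log_2(1+1/\gamma)\}.
$$

*Moreover, $\kappa_j\ge1$ if and only if $\mathcal H_j\ne\mathcal H_1$.*

**Remark 1.** Countability avoids measurability issues. Closedness makes each $\mathcal H_i$ compact in the product topology, so risk minimizers exist. Replacing each class by its closure changes none of $d_i$, $\kappa_j(\gamma)$ or $\phi_i$, because finite restrictions are unchanged and risks are continuous under pointwise limits.

## 4 Main Theoretical Results

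We first describe the procedure, and then give upper and lower bounds.

### 4.1 The Selection Procedure

Among the levels with $d_i\le n_P$, let $1=i_1<\dots<i_N$ consist of level one and the levels at which $\hat R_P(\mathcal H_i)$ strictly decreases. Empirical risks take at most $n_P+1$ values, so $N\le n_P+1$. Let $\mathcal C_r$ be the set of minimizers of $\hat R_P$ in $\mathcal H_{i_r}$, and put

$$
\gamma_0=\frac{\delta^2}{34c_0^2n_P^5},\qquad \kappa_j^+=\kappa_j(\gamma_0)\le\kappa_j.
$$

The next proposition is the main technical step. It picks one minimizer per level so that the resulting list is simple outside a random set, which is unlikely to contain any given point.

**Proposition 2 (Joint tie-breaking).** *For every source sample there is a distribution $\pi$ over tuples $(f_1,\dots,f_N,D)$, with $f_r\in\mathcal C_r$ and $D\subseteq\mathcal X$, such that:*

*(a) for every $r$, the class $\{f_1,\dots,f_r\}$ shatters no subset of $D$ of size $\kappa^+_{i_r}+1$;*

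*(b) for every $x\in\mathcal X$, we have $\pi(x\notin D)\le\delta/(2\sqrt{n_P})$.*

Let $\mathcal K_v=\bigcup\{\mathcal H_i:d_i\le v\}$. As the union of a chain, it has VC dimension at most $v$.

> **Step 1) Default classifier.** Let $\mathcal S_l=\{h\in\mathcal H_l:\hat R_P(h)\le\hat R_P(\mathcal H_l)+2\psi(d_l,n_P)\}$. Take the least $i$ for which $\bigcap_{l\ge i}\mathcal S_l$ is nonempty, and pick $h_0$ in this set.
>
> **Step 2) Candidates.** Draw $(f_1,\dots,f_N,D)\sim\pi$. For $v\ge1$, let
> $$\mathcal G_v=\{h_0\}\cup\mathcal K_v\cup\{f_r:\kappa^+_{i_r}\le v\}.$$
>
> **Step 3) Target constraints.** For $v=1,\dots,n_Q$, set $h_v=h_{v-1}$ if
> $$\hat R_Q(h_{v-1})\le\hat R_Q(\mathcal G_v)+2\psi(v,n_Q).$$
> Otherwise, let $h_v$ minimize $\hat R_Q$ over $\mathcal G_v$. Return $\hat h=h_{n_Q}$.

Step 1 is well defined because $\hat R_P(\mathcal H_l)$ is eventually constant in $l$.

### 4.2 Upper and Lower Bounds on the Excess Risk

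**Theorem 1.** *For all $P$ and $Q$, with probability at least $1-3\delta$,*

$$
\mathcal E_Q(\hat h)\le\min\Big\{\phi_{i_P},\ \ \inf_k\big[R_Q(\mathcal H_k)-R_Q(\mathcal H)+4\psi(d_k,n_Q)\big],\ \ \inf_j\big[\phi_j+4\psi(\kappa_j^+\vee1,n_Q)\big]\Big\}.
$$

All three terms are needed. For $j\le k$ and $0\le a\le A\le1$, define

$$
\mathcal M(j,k,a,A)=\Big\{(P,Q):\ \min_{i\le j}\phi_i\le a,\quad i_P\text{ exists and }\phi_{i_P}\le A,\quad i_Q\le k\Big\}.
$$

On this class the oracle rate is $\min\{a,\sqrt{d_k/n_Q}\}$, while the adaptive rate of [1] is $\min\{A,\sqrt{d_k/n_Q}\}$. Let $\kappa_j^-=\max_{i\le j}\kappa_i(\epsilon_i)$.

**Theorem 2.** *For every hierarchy and every learner $\hat h$, possibly randomized and improper, there is $(P,Q)\in\mathcal M(j,k,a,A)$ such that, with probability at least $1/7$,*

$$
\mathcal E_Q(\hat h)\ge\frac1{64}\min\Big\{A,\ \sqrt{d_k/n_Q},\ a+\sqrt{\kappa_j^-/n_Q}\Big\}.
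$$

*This holds even if the learner is given $j,k,a,A$, the distribution $P$, and the marginal of $Q$ on $\mathcal X$.*

Since $\epsilon_j\to0$ as $n_P$ grows, we have $\kappa_j^-=\kappa_j$ for all large $n_P$. The two theorems and Proposition 1 therefore give the following.

**Corollary 1.** *Let $\delta=1/30$ and $\mathcal H_j\ne\mathcal H_1$. The least excess risk that can be guaranteed with probability $9/10$ over $\mathcal M(j,k,a,A)$ is at most a universal constant times*

$$
\min\Big\{A,\ \sqrt{d_k/n_Q},\ a+\sqrt{\kappa_j/n_Q}\Big\}.
$$

*It is at least a universal constant times this quantity once $n_P$ exceeds a threshold depending only on $\mathcal H_1,\dots,\mathcal H_j$. A single procedure attains the upper bound for all $j,k,a,A$.*

Taking $a=0$ shows that the oracle rate is unattainable for every hierarchy with two distinct levels.

**Remark 2.** This conclusion also holds for rates expressed through exponents. Suppose $\kappa_j$ is attained at scale $\gamma$. In the corresponding hard instances, the good level satisfies (3) with $b_i=0$, $\rho_i=1$ and $C_i=1/\gamma$. Its bound $C_i\epsilon_i$ tends to zero with $n_P$, while the lower bound does not.

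**Remark 3.** For a given $n_P$, the two theorems use the path dimension at scales of order $n_P^{-5}$ and $\sqrt{d_i/n_P}$. We do not close this polynomial gap in scale for arbitrary hierarchies. It affects only constants in the examples of Section 6.

Faster rates are possible under a standard noise condition.

**Assumption 2 (Bernstein condition).** There are $B\ge1$, $\beta\in[0,1]$ and a minimizer $h^*$ of $R_Q$ over $\mathcal H$ such that $Q(h\ne h^*)\le B\,\mathcal E_Q(h)^\beta$ for all $h\in\mathcal H$.

The following step uses a fresh target sample of size $n$ and needs neither $B$ nor $\beta$. It starts from any $g_0\in\mathcal H$ that is independent of this sample, such as $\hat h$.

> **Step 4) Sign tests.** For $r=1,\dots,N$, let $\ell_r=\ln(6r^3/\delta)$, and let $K$ be the number of fresh examples on which $g_{r-1}\ne f_r$. Set $g_r=f_r$ if the mistake count of $g_{r-1}$ exceeds that of $f_r$ by more than $\sqrt{2K\ell_r}$. Otherwise, set $g_r=g_{r-1}$. Return $g_N$.

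**Theorem 3.** *(a) Under Assumption 2, with probability at least $1-2\delta$, we have $\mathcal E_Q(g_N)\le\mathcal E_Q(g_0)$ and*

$$
\mathcal E_Q(g_N)\le\inf_j\Big[2\phi_j+\Big(\frac{128B\,\ell_{\min\{j,n_P+1\}}}{n}\Big)^{1/(2-\beta)}\Big].
$$

*(b) Suppose $\kappa_j^-\ge2$ and $\beta\in[0,1]$. For every learner $\hat h$ with $n$ target examples, there is a pair $(P,Q)$ satisfying Assumption 2 with $B=3$, and with $\min_{i\le j}\phi_i=0$, such that with probability at least $1/7$,*

$$
\mathcal E_Q(\hat h)\ge\frac1{16}\min\Big\{1,\frac{\kappa_j^--1}{2n}\Big\}^{1/(2-\beta)}.
$$

The two parts match when $\kappa_j^-$ is of order $\log\min\{j,n_P\}$, as it is for linear classifiers. Since $g_0$ is arbitrary, Step 4 also preserves any guarantee of a proper learner run on the remaining data, including the fast rates of [1].

## 5 A Deterministic Rule for Arbitrary Model Families

The distribution in Proposition 2 comes from a minimax argument, and we make no claim about computing it. If one is content with the scale-free dimension, an explicit rule suffices, and the models need not be nested.

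Let $(\mathcal H_i)_{i\in I}$ be any family of nonempty closed classes, with VC dimensions at most $d_i$, where $1\le d_i<\infty$. Define $\mathcal E_Q$ and $\phi_i$ as before, and define $\kappa$ as in Definition 2 with all $i\in I$ allowed. Enumerate $\mathcal X$ and order the labels by $-1<+1$. Let $f_i$ be the lexicographically first minimizer of $\hat R_P$ in $\mathcal H_i$, which exists by compactness. Let $\hat h_{\rm lex}$ minimize $\hat R_Q$ over $\{f_i:i\in I\}$.

**Theorem 4.** *(a) For each $i\in I$, with probability at least $1-2\delta$,*

$$
\mathcal E_Q(\hat h_{\rm lex})\le\phi_i+2\psi(\kappa\vee1,n_Q).
$$

*(b) Let $1\le s\le\kappa$ be an integer and let $n_P$ be large enough. For every $n_Q$ and every learner, there is a pair $(P,Q)$ with $\min_i\phi_i=0$ on which its excess risk is at least $\frac1{32}\min\{1,\sqrt{s/n_Q}\}$ with probability at least $1/7$.*

Thus the price of adaptation tends to zero with $n_Q$, uniformly in $n_P$ and the distributions, if and only if $\kappa<\infty$.

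## 6 Examples

**Proposition 3.** *(a) Let $\mathcal X$ be the set of integer sequences with finite support. Let $\mathcal H_i$ be the closure of the classifiers that predict $+1$ exactly when $\sum_{l\le i}w_lx_l>0$, for $w\in\mathbb R^i$. Then $d_i=i$ and, for $\gamma\le1/2$,*

$$
\kappa_j(\gamma)\ge\big\lfloor\log_2\min\{j,1/(2\gamma)\}\big\rfloor.
$$

*(b) Let $\mathcal X=\mathbb N$ and $\mathcal H_i=\{h:|h^{-1}(+1)|\le i\}$. Then $d_i=i$, and $\kappa_j=1$ for every $j\ge2$.*

Fix $\delta=1/30$, and let $j\ge2$ and $n_P$ exceed a universal constant. In (a), we have $\epsilon_i\le1/(2i)$ for all $i$ up to a constant multiple of $n_P^{1/3}$. Together with Proposition 1, this gives

$$
\kappa_j^-\asymp\kappa_j^+\asymp\log\min\{j,n_P\}.
$$

So competing to accuracy $\varepsilon$ with the best of the first $j$ linear models requires $\Theta(\varepsilon^{-2}\log\min\{j,n_P\})$ target labels, for small $\varepsilon$. In (b), $\kappa_j^-=\kappa_j^+=1$, so the answer is $\Theta(\varepsilon^{-2})$. The two hierarchies have the same VC dimensions, so those dimensions cannot determine the price.

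**Remark 4 (Ordinary validation is suboptimal).** In (b), let $P$ be a point mass at $(x_0,-1)$, and fix $s\le n_Q$ other points. The source minimizers of the first $j=s+2^s-1$ levels can be chosen to flag exactly the $2^s$ subsets of these points. Let $Q$ be uniform on them, with label $-1$ having probability $(1+\tau)/2$, where $\tau=\frac14\sqrt{s/n_Q}$.

Minimizing $\hat R_Q$ over these classifiers, with uniform tie-breaking, is symmetric under label flips. By Lemma 1 in Appendix D, its excess risk is at least $\tau/8\asymp\sqrt{\log j/n_Q}$ with probability at least $1/7$. Theorem 1 gives $O(1/\sqrt{n_Q})$, since $\phi_1\le\tau/s$.

## References

1. S. Hanneke, S. Kpotufe, Y. Mahdaviyeh. Limits of model selection under transfer learning. *COLT*, 2023.
2. S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, J. W. Vaughan. A theory of learning from different domains. *Machine Learning*, 2010.
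3. Y. Mansour, M. Mohri, A. Rostamizadeh. Domain adaptation: Learning bounds and algorithms. *COLT*, 2009.
4. S. Hanneke, S. Kpotufe. On the value of target data in transfer learning. *NeurIPS*, 2019.
5. S. Hanneke, S. Kpotufe. Adaptive sample aggregation in transfer learning. arXiv:2408.16189, 2024.
6. M. M. Kalan, E. J. Neugut, S. Kpotufe. Transfer Neyman-Pearson algorithm for outlier detection. arXiv:2501.01525, 2025.
7. S. Hanneke, S. Kpotufe. A no-free-lunch theorem for multitask learning. *Annals of Statistics*, 2022.
8. S. Hanneke, M. Xu. When more data doesn't help: Limits of adaptation in multitask learning. arXiv:2601.20774, 2026.
9. A. Chakraborty, S. Maity. The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471, 2026.
10. Y. Mansour, M. Mohri, J. Ro, A. T. Suresh, K. Wu. A theory of multiple-source adaptation with limited target labeled data. *AISTATS*, 2021.
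11. P. Massart. *Concentration Inequalities and Model Selection*. Springer, 2007.
12. A. Rakhlin, O. Shamir, K. Sridharan. Relax and randomize: From value to algorithms. *NeurIPS*, 2012.
13. N. Haghtalab, Y. Han, A. Shetty, K. Yang. Oracle-efficient online learning for smoothed adversaries. *NeurIPS*, 2022.
14. P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
15. S. Moran, A. Yehudayoff. Sample compression schemes for VC classes. *Journal of the ACM*, 2016.
16. L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
17. M. Mohri, A. Rostamizadeh, A. Talwalkar. *Foundations of Machine Learning*, 2nd edition. MIT Press, 2018.

## Appendix A: Proof of Proposition 1

Suppose levels at most $j$ force all $2^s$ patterns on $s$ points. Then $\mathcal H_j$ shatters the points, so $s\le d_j$. Each level forces at most one pattern, so $2^s\le j$.

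If levels $i<i'$ force different patterns, a minimizer in $\mathcal H_i$ belongs to $\mathcal H_{i'}\setminus\mathcal H_{i'}(P,\gamma)$. Hence $R_P(\mathcal H_i)\ge R_P(\mathcal H_{i'})+\gamma$. Risks lie in $[0,1]$, so $2^s\le1+1/\gamma$.

If $\mathcal H_j=\mathcal H_1$, at most one pattern is forced and $\kappa_j=0$. Otherwise take $h\in\mathcal H_j\setminus\mathcal H_1$. By closedness, there are points $x_1,\dots,x_t$ on which no member of $\mathcal H_1$ matches $h$ entirely. Give $(x_l,h(x_l))$ mass proportional to $2^{-l}$. Distinct patterns on these points then have distinct risks. For small $\gamma$, level $j$ forces the pattern of $h$ and level one forces a different pattern. A point where they differ shows that $\kappa_j\ge1$. $\square$

## Appendix B: Proof of Proposition 2

Let $\eta=\delta/(2\sqrt{n_P})$ and $m=\lceil16c_0^2n_P^4/\delta^2\rceil$. Let $\Omega$ be the set of tuples $(f_1,\dots,f_N,D)$ with $f_r\in\mathcal C_r$ that satisfy (a). For a class $\mathcal G$, let $\mathrm{DIS}(\mathcal G)$ be the set of points where two of its members differ.

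Parts 1 and 2 show that, for every finitely supported distribution $\mu$ on $\mathcal X$, some tuple in $\Omega$ has $\mu(\mathcal X\setminus D)\le\eta$. Part 3 removes the dependence on $\mu$.

**Part 1) Random labels resolve most ties.** Draw $X_1,\dots,X_m$ independently from $\mu$, with independent uniform signs $\xi_l$. Define

$$
V_{r,t}=\max_{h\in\mathcal C_r}\sum_{l\le t}\xi_lh(X_l),
$$

and let $\mathcal C_{r,t}$ be the set of maximizers.

Condition on the first $t$ labeled points and on $X_{t+1}$. If $X_{t+1}\in\mathrm{DIS}(\mathcal C_{r,t})$, then for either value of $\xi_{t+1}$ some maximizer agrees with it, so $V_{r,t+1}=V_{r,t}+1$. Otherwise, fix any maximizer $h$. Then $V_{r,t+1}\ge V_{r,t}+\xi_{t+1}h(X_{t+1})$, and the last term has conditional mean zero. Therefore

$$
\mathbb E\,\mu(\mathrm{DIS}(\mathcal C_{r,t}))\le\mathbb EV_{r,t+1}-\mathbb EV_{r,t}.
$$

We have $V_{r,0}=0$, and (1) gives $\mathbb EV_{r,m}\le c_0\sqrt{n_Pm}$ because $d_{i_r}\le n_P$. Summing over $t$ and $r$, and using $N\le2n_P$,

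$$
\frac1m\sum_{t=0}^{m-1}\mathbb E\sum_{r=1}^N\mu(\mathrm{DIS}(\mathcal C_{r,t}))\le Nc_0\sqrt{\frac{n_P}{m}}\le\eta.
$$

Fix $t<m$ and a realization for which the inner sum is at most $\eta$. Choose any $f_r\in\mathcal C_{r,t}$, and put $D=\mathcal X\setminus\bigcup_r\mathrm{DIS}(\mathcal C_{r,t})$. Then $\mu(\mathcal X\setminus D)\le\eta$.

**Part 2) One distribution forces all the choices.** Give weight $m$ to each source example and weight one to each of $(X_1,\xi_1),\dots,(X_t,\xi_t)$. Let $P'$ be the normalized distribution. The total weight is

$$
W=mn_P+t\le2mn_P\le1/\gamma_0.
$$

One source mistake outweighs all $t<m$ added examples. Thus the minimizers of $R_{P'}$ in $\mathcal H_{i_r}$ are the members of $\mathcal C_r$ with the fewest mistakes on the added examples. These are exactly the members of $\mathcal C_{r,t}$. All $P'$-risks are multiples of $1/W\ge\gamma_0$, so

$$
\mathcal H_{i_r}(P',\gamma_0)=\mathcal C_{r,t}.
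$$

Consequently, on every finite subset of $D$, level $i_r$ forces the pattern of $f_r$. By Definition 2, a subset of $D$ shattered by $\{f_1,\dots,f_r\}$ has size at most $\kappa_{i_r}(\gamma_0)$. Hence the tuple lies in $\Omega$.

**Part 3) Minimax and compactness.** Identify $D$ with its indicator function. The space $\prod_r\mathcal C_r\times\{0,1\}^{\mathcal X}$ is compact and metrizable. A violation of (a) is witnessed by finitely many coordinates, so $\Omega$ is closed.

For a finite $F\subseteq\mathcal X$, consider the game in which one player picks a tuple in $\Omega$, the other picks $x\in F$, and the first pays $\mathbf 1\{x\notin D\}$. Only $D\cap F$ matters, so the game is finite. By Parts 1 and 2 and the minimax theorem, there is a distribution $\pi_F$ on $\Omega$ with $\pi_F(x\notin D)\le\eta$ for all $x\in F$.

Let $F$ increase to $\mathcal X$, and let $\pi$ be a weak limit of a subsequence. Each event $\{x\notin D\}$ is both open and closed, so its probability converges. Thus $\pi$ is supported on $\Omega$ and satisfies (b). $\square$

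## Appendix C: Proof of Theorem 1

When (2) is applied with confidence $\delta2^{-v}$ for $v\ge1$, its last term is at most $3.1\sqrt{(v+\ln(1/\delta))/n}$. We use this for both samples.

**Part 1) The source event.** Apply (1) and (2) to each nonempty $\mathcal K_v$ with confidence $\delta2^{-v}$. With probability at least $1-\delta$,

$$
|R_P(h)-\hat R_P(h)|\le\psi(d_i,n_P)\quad\text{for all }i\text{ and }h\in\mathcal H_i.\tag{4}
$$

On this event, each member of $\mathcal S_l$ has source risk at most $R_P(\mathcal H_l)+4\psi(d_l,n_P)$. So $\mathcal S_l\subseteq\mathcal H_l(P,\epsilon_l)$.

A minimizer of $R_P$ in $\mathcal H_{i_P}$ also minimizes $R_P$ in every later level. By (4), it belongs to $\mathcal S_l$ for all $l\ge i_P$. The index chosen in Step 1 is therefore at most $i_P$. Hence $h_0\in\mathcal S_{i_P}$, and

$$
\mathcal E_Q(h_0)\le\phi_{i_P}.\tag{5}
$$

For a level $j$, let $r(j)$ be the largest $r$ with $i_r\le j$. If $d_j\le n_P$, then $f_{r(j)}$ minimizes $\hat R_P$ over $\mathcal H_j$, so it lies in $\mathcal S_j$. If $d_j>n_P$, then $\epsilon_j>1$ and $\mathcal H_j(P,\epsilon_j)=\mathcal H_j$. In both cases,

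$$
\mathcal E_Q(f_{r(j)})\le\phi_j,\qquad \kappa^+_{i_{r(j)}}\le\kappa_j^+,\qquad r(j)\le\min\{j,n_P+1\}.\tag{6}
$$

**Part 2) The target event.** Write $n=n_Q$. The target sample is independent of Steps 1 and 2. By Proposition 2(b) and Markov's inequality, with probability at least $1-\delta$ the number $n'$ of target points outside $D$ satisfies

$$
n'\le\frac{n}{2\sqrt{n_P}}\le\frac n{\ln(2N)}.
$$

Here we used $\ln(2N)\le\sqrt{2N}\le2\sqrt{n_P}$.

On this event, we bound the Rademacher sum of $\mathcal G_v$ by adding four contributions.

- The classifier $h_0$ contributes at most $\sqrt n$.
- The class $\mathcal K_v$ contributes at most $c_0\sqrt{vn}$.
- The remaining classifiers form an initial segment of $f_1,\dots,f_N$. On the points inside $D$, they contribute at most $c_0\sqrt{vn}$, by Proposition 2(a) and (1).
- On the points outside $D$, they contribute at most $\sqrt{2n'\ln(2N)}\le\sqrt{2n}$, by the finite class bound [17, Theorem 3.7].

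Apply (2) to each $\mathcal G_v$ with confidence $\delta2^{-v}$, conditionally on Steps 1 and 2. Since $1+\sqrt2+3.1<6$, with probability at least $1-2\delta$ we have

$$
|R_Q(h)-\hat R_Q(h)|\le\psi(v,n)\quad\text{for all }v\ge1\text{ and }h\in\mathcal G_v.\tag{7}
$$

**Part 3) The selection.** Assume (4) and (7). The classes $\mathcal G_v$ are nested, so $h_{v-1}$ and $h_v$ both lie in $\mathcal G_v$. A replacement at stage $v$ lowers the empirical risk by more than $2\psi(v,n)$, and so it lowers the true risk. Whether or not a replacement occurs, $\hat R_Q(h_v)\le\hat R_Q(\mathcal G_v)+2\psi(v,n)$. It follows that

$$
R_Q(\hat h)\le R_Q(h_0),\qquad R_Q(\hat h)\le R_Q(h_v)\le R_Q(\mathcal G_v)+4\psi(v,n)\quad(v\le n).
$$

The bound $R_Q(\hat h)\le R_Q(\mathcal G_v)+4\psi(v,n)$ is trivial for $v>n$.

The first term of the theorem now follows from (5). The second follows by taking $v=d_k$. The third follows from (6) by taking $v=\kappa_j^+\vee1$. $\square$

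## Appendix D: Proof of Theorem 2

We use the following form of Assouad's argument.

**Lemma 1.** *Let $x_1,\dots,x_s$ be distinct points, and let $w\in(0,1]$ and $\tau\in[0,1/2]$ satisfy $8nw\tau^2\le s$. For $\sigma\in\{\pm1\}^s$, let $Q_\sigma$ give mass $w/s$ to each $x_l$, with label $\sigma_l$ having conditional probability $(1+\tau)/2$. Any remaining mass goes to one further labeled point that does not depend on $\sigma$.*

*Suppose a learner sees $n$ examples from $Q_\sigma$, together with independent information whose law does not depend on $\sigma$. Then for some $\sigma$, with probability at least $1/7$, its output disagrees with $\sigma$ on at least $s/8$ of the points.*

*Proof.* If $\sigma$ and $\sigma'$ differ in one coordinate, then

$$
\mathrm{KL}(Q_\sigma^n\|Q_{\sigma'}^n)=\frac{nw}s\,\tau\ln\frac{1+\tau}{1-\tau}\le\frac{4nw\tau^2}{s}\le\frac12.
$$

By Pinsker's inequality, the total variation distance is at most $1/2$. So for uniform $\sigma$, each coordinate is predicted incorrectly with probability at least $1/4$. For some $\sigma$, the fraction $Z$ of incorrect coordinates thus has mean at least $1/4$. Finally, $\mathbb EZ\le\frac18+\frac78\mathbb P(Z\ge\frac18)$. $\square$

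We use two constructions with $w=1$. In both, $\mathcal H_k$ realizes every pattern $\sigma$. Therefore $i_Q\le k$, and every classifier satisfies

$$
\mathcal E_{Q_\sigma}(h)=\frac\tau s\,\big|\{l:h(x_l)\ne\sigma_l\}\big|\le\tau.\tag{8}
$$

In both, $P$ is finitely supported, so $i_P$ exists. Neither $P$ nor the target marginal depends on $\sigma$. Put $p=\sqrt{\kappa_j^-/n_Q}$ and $q=\sqrt{d_k/n_Q}$.

**Part 1) An unknown good level.** Suppose $s=\kappa_j^-\ge1$, and choose $i\le j$ with $\kappa_i(\epsilon_i)=s$. Take $P$ and $x_1,\dots,x_s$ from Definition 2, and let $\tau=\frac14\min\{A,p\}$.

Each $\sigma$ is forced at scale $\epsilon_i$ by some level $i(\sigma)\le i$. Since $\epsilon_{i(\sigma)}\le\epsilon_i$, we have $\phi_{i(\sigma)}=0$ for the pair $(P,Q_\sigma)$. By (8), $\phi_{i_P}\le A$. All these pairs thus lie in $\mathcal M(j,k,a,A)$, and Lemma 1 gives the lower bound $\frac1{32}\min\{A,p\}$.

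**Part 2) Target estimation.** Let $P$ be a point mass, take $s=d_k$ points shattered by $\mathcal H_k$, and let $\tau=\frac14\min\{a,q\}$. By (8), every $\phi_i$ is at most $a\le A$. These pairs also lie in $\mathcal M(j,k,a,A)$, and Lemma 1 gives the lower bound $\frac1{32}\min\{a,q\}$.

Considering the cases $a\le q$ and $a>q$ shows that

$$
\min\{A,q,a+p\}\le\min\{A,p\}+\min\{a,q\}.
$$

The larger of the two lower bounds proves the theorem. If $\kappa_j^-=0$, Part 2 alone suffices. $\square$

## Appendix E: Proof of Theorem 3

**Part 1) Upper bound.** Condition on $g_0,f_1,\dots,f_N$. Fix a stage $r$ and one of the at most $r$ possible values $g$ of $g_{r-1}$. Let $p=Q(g\ne f_r)$ and $\Delta=R_Q(g)-R_Q(f_r)$. If $p=0$, then $\Delta=0$ and almost surely no replacement occurs.

Suppose $p>0$. Given the number $K$ of disagreements, the difference $U$ of the mistake counts is a sum of $K$ independent signs with mean $\Delta/p$. By the Hoeffding and Chernoff bounds, with probability at least $1-3e^{-\ell_r}$,

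$$
|U-K\Delta/p|\le\sqrt{2K\ell_r},\qquad\text{and}\qquad K\ge np/2\ \text{ if }np\ge8\ell_r.
$$

Since $\sum_r3re^{-\ell_r}<\delta$, these statements hold for all $r$ and $g$ with probability at least $1-\delta$. We also assume (4).

A replacement implies $\Delta>0$, so the risk of $g_r$ never increases. If there is no replacement, we claim that

$$
\Delta\le4\sqrt{p\ell_r/n}.\tag{9}
$$

When $np\ge8\ell_r$, this follows from $K\Delta/p\le2\sqrt{2K\ell_r}$ and $K\ge np/2$. Otherwise, $\Delta\le p\le\sqrt{8p\ell_r/n}$.

Let $E=\mathcal E_Q(g_r)$, and suppose $E>2\mathcal E_Q(f_r)$. Then no replacement occurred and $\Delta\ge E/2$. Assumption 2 and the triangle inequality give $p\le2BE^\beta$. By (9), $E^{2-\beta}\le128B\ell_r/n$. In all cases, therefore,

$$
\mathcal E_Q(g_N)\le2\mathcal E_Q(f_r)+(128B\ell_r/n)^{1/(2-\beta)}.
$$

Taking $r=r(j)$ and using (6) proves (a).

**Part 2) Lower bound.** Take $P$ and $s=\kappa_j^-$ points as in Appendix D, Part 1. Set

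$$
u=\min\Big\{1,\frac{s-1}{2n}\Big\}^{1/(2-\beta)},\qquad w=u^\beta,\qquad\tau=\tfrac12u^{1-\beta}.
$$

Use the distributions of Lemma 1 on the first $s-1$ points, with the remaining mass on $(x_s,+1)$. The lemma applies because $8nw\tau^2=2nu^{2-\beta}\le s-1$. Some level at most $j$ forces the Bayes pattern $(\sigma,+1)$, so $\min_{i\le j}\phi_i=0$.

For a classifier $h$, let $z$ be the fraction of the first $s-1$ points on which it disagrees with $\sigma$, and let $z'=(1-w)\mathbf 1\{h(x_s)=-1\}$. Then $\mathcal E_Q(h)=uz/2+z'$, and

$$
Q(h\ne h^*)=u^\beta z+z'\le(uz)^\beta+z'\le3\,\mathcal E_Q(h)^\beta.
$$

So Assumption 2 holds with $B=3$. By Lemma 1, for some $\sigma$ the learner has $z\ge1/8$, and hence excess risk at least $u/16$, with probability at least $1/7$. $\square$

## Appendix F: Proof of Theorem 4

**Part 1) Upper bound.** Suppose $\{f_i:i\in I\}$ shatters a finite set, contained in the first $t$ points $x_1,\dots,x_t$ of the enumeration. Give weight one to each source example and weight $2^{-l}$ to $(x_l,-1)$ for $l\le t$. Let $P'$ be the normalized distribution.

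The added weights sum to less than one. So the minimizers of $R_{P'}$ in $\mathcal H_i$ are the empirical source minimizers whose restriction to $x_1,\dots,x_t$ is lexicographically first. All of them agree with $f_i$ on these points. Distinct $P'$-risks differ by at least $\gamma=2^{-t}/(n_P+1)$, so model $i$ forces the pattern of $f_i$ at scale $\gamma$. The shattered set therefore has size at most $\kappa$.

By (1) and (2), with probability at least $1-\delta$, we have $R_Q(\hat h_{\rm lex})\le R_Q(f_i)+2\psi(\kappa\vee1,n_Q)$ for all $i$. For a fixed $i$, the same inequalities on the source give $f_i\in\mathcal H_i(P,\epsilon_i)$ with probability at least $1-\delta$. This proves (a).

**Part 2) Lower bound.** Take $s$ points, a distribution $P$, a scale $\gamma$ and $2^s$ models as in Definition 2. For large $n_P$, all these models have $\epsilon_i\le\gamma$. Use Lemma 1 with $w=1$ and $\tau=\frac14\min\{1,\sqrt{s/n_Q}\}$. The model forcing $\sigma$ has $\phi_i=0$ under $Q_\sigma$, and (8) gives (b). $\square$

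## Appendix G: Proof of Proposition 3

The VC dimensions are standard.

**Part 1) Linear classifiers.** Let $M=2^s\le\min\{j,1/(2\gamma)\}$, and let $e_l$ be the coordinate vectors. For $l\le M$, define

$$
v_l=-(e_1+\dots+e_{l-1}),\qquad u_l=v_l+e_l.
$$

Let $P$ be uniform on the $2M$ examples $(u_l,+1)$ and $(v_l,-1)$.

Fix $i\le M$. For $l>i$, the points $u_l$ and $v_l$ have the same first $i$ coordinates, so every member of $\mathcal H_i$ errs on exactly one of them. The weights $w_l=2^l$ classify all pairs with $l\le i$ correctly. Since $\gamma\le1/(2M)$, every $h\in\mathcal H_i(P,\gamma)$ is correct on $u_1,\dots,u_i$.

On the finite set $\{u_1,\dots,u_i\}\cup\{\pm1\}^M$, such an $h$ agrees with a linear classifier with weights $w$. These satisfy $w_l>w_1+\dots+w_{l-1}$ for every $l\le i$. By induction all the weights are positive, and $w_i$ exceeds the sum of the others. Hence $h(z)=z_i$ for every $z\in\{\pm1\}^M$.

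List $\{\pm1\}^s$ as $\sigma^{(1)},\dots,\sigma^{(M)}$. For $l\le s$, let $x_l\in\{\pm1\}^M$ have $i$-th coordinate $\sigma^{(i)}_l$. Then level $i$ forces $\sigma^{(i)}$ on $x_1,\dots,x_s$, so $\kappa_j(\gamma)\ge s$.

**Part 2) Sparse classifiers.** Let $g(x)=P(x,+1)-P(x,-1)$, so that

$$
R_P(h)=P(Y=+1)-\sum_{x:\,h(x)=+1}g(x).
$$

Suppose a level forces $(+1,-1)$ on $(x,x')$. Swapping these two labels in a minimizer gives a member of the same level that is not a minimizer. Hence $g(x)>g(x')$. Likewise, forcing $(-1,+1)$ at any level requires $g(x')>g(x)$. No single $P$ does both, so $\kappa_j\le1$. Proposition 1 gives $\kappa_j\ge1$ for $j\ge2$. $\square$
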